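# When Is a Quantum State Close to a Few Product States? A Characterization Based on Entanglement Under Random Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in many-body theory is whether the entanglement between two groups of particles controls the entanglement among all of them. In particular, must a state that is compressible across every partition be close to a superposition of a few product states? This has been established under assumptions such as translation invariance or decay of correlations. We prove it for all pure states, and show that compressibility across a *random* balanced partition is both necessary and sufficient. The number of product states and the size of their coefficients are quasi-polynomial in the bond dimension, independently of the number of particles and their dimensions. The same method shows that, for $N$ qubits, the multipartite relative entropy of entanglement is at most one plus $O(\log N)$ times the average entanglement entropy of a random half. The logarithmic factor is optimal.

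## 1 Introduction

Entanglement between two parts of a pure state is determined by the singular values of a single matrix. Entanglement among $N$ parts has no such description. It is quantified by comparing the state to *product states*, through the largest overlap with one, the relative entropy to a mixture of them, or the size of a superposition that approximates the state. Bipartite entanglement gives lower bounds on multipartite entanglement in each of these senses. We ask whether it also gives upper bounds that survive as $N$ grows.

Two forms of this question appear in the literature.

*(i)* Florido-Llinàs et al. [2] study *matrix product states under permutations*. These are states that, across every partition, are $\epsilon$-close to a state of Schmidt rank at most $R$. They derive product structure for such states assuming translation invariance, or well-conditioned tensors with decaying correlations, and with $\epsilon$ of order at most $1/R$. The general case is left unresolved.

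*(ii)* Plenio and Vedral [3] bound the multipartite relative entropy of entanglement from below by bipartite quantities, and from above by a sum of single-particle entropies. These bounds can differ by a factor of order $N$.

Our starting point is an idea of Alexander, De La Vega, Razin and Cohen [1]. They characterize the tensors that a locally connected network can fit through their entanglement under a family of partitions matched to the network. They also observe experimentally that shuffling the features of natural data raises this entanglement. This suggests asking which model is matched to *shuffled* partitions.

We show that the answer is short superpositions of product states with bounded coefficients, which resolves *(i)* with no structural assumptions. For *(ii)*, we replace the factor $N$ by $\log(ND)$, where $D$ is the local dimension, and show that for qubits no smaller order is possible. Both results rest on one inequality: as long as the particles are far from pure, measuring a random one of them reduces the entanglement under random partitions, at a rate that does not depend on any dimension.

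Sections 2 and 3 cover earlier work and definitions. Section 4 states the characterization, Section 5 treats relative entropy, and Section 6 concludes. Lower bounds appear in Appendix A and complete proofs in Appendix B.

## 2 Related Work

The closest work is [2]. Under its assumptions it identifies the exact number of product states. We bound this number, for arbitrary states and with no relation imposed between $\epsilon$ and $R$. The product test of Harrow and Montanaro [4], recently analyzed optimally in [5], shows that a state which is nearly *unentangled* under random partitions is close to a single product state. This corresponds to $R=1$. Quantum de Finetti theorems [6, 7] give product structure under permutation symmetry, with bounds that depend on the local dimension.

Reducing correlations by conditioning on random coordinates is a known technique [8, 9]. Brandão and Harrow [10] developed a quantum version, whose guarantees concern few-particle marginals and depend on the local dimension. We combine this technique with the principle that quantum information cannot be hidden entirely in bipartite correlations [11, 12]. The combination yields a dimension-free statement about the whole state. States with few excitations above a product state, which serve as our intermediate objects, also appear in [7].

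From [1] we take the approach of characterizing a model by a family of partitions, and the passage from entropy to decay of singular values. Their sufficient condition requires entanglement of order $\epsilon^2\ln(R)/N$ for error $\epsilon$. Under random partitions, the dependence on $N$ disappears.

## 3 Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, with $N\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the trace norm. Von Neumann entropy $S$ and relative entropy $\mathrm D(\cdot\|\cdot)$ use natural logarithms. Projectors are orthogonal. The letter $C$ and the notation $O(\cdot)$ stand for universal constants.

### 3.1 States and Product States

Each *site* $i\in[N]$ carries a finite-dimensional complex Hilbert space $H_i$, and $H_A=\bigotimes_{i\in A}H_i$. A *state* is a unit vector, and a *product state* is a tensor product of states of individual sites. The *nuclear norm* of a vector is
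$$\|\phi\|_*=\min\Big\{\sum\nolimits_j|c_j| : \phi=\sum\nolimits_jc_jz_j,\ \text{each } z_j\text{ a product state}\Big\}.$$
The *relative entropy of entanglement* $E_{\rm rel}(\psi)$ is the minimum of $\mathrm D(\psi\psi^*\|\sigma)$ over mixtures $\sigma$ of product states.

### 3.2 Entanglement Under Random Partitions

For a vector $\psi$, let $\psi_A$ be the partial trace of $\psi\psi^*$ over the sites outside $A$. The *entanglement* of a state under the partition $(A,A^c)$ is $S(\psi_A)$.

The *discarded weight* $\tau_R(\psi;A)$ is the sum of all but the $R$ largest eigenvalues of $\psi_A$. It equals the squared distance from $\psi$ to the vectors of Schmidt rank at most $R$ across $(A,A^c)$. It also equals $\min\|(1-P)\psi\|^2$ over projectors $P$ on $H_A$ of rank at most $R$.

**Definition 1.** With $A$ uniform among subsets of size $\lfloor N/2\rfloor$, let
$$k(\psi)=\mathbb E\,S(\psi_A),\qquad \delta_R(\psi)=\mathbb E\,\tau_R(\psi;A).$$

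## 4 Low Entanglement Under Random Partitions Characterizes Closeness to Few Product States

We first give the characterization in terms of discarded weight (Section 4.1), and then derive its consequences (Section 4.2).

### 4.1 Necessary and Sufficient Condition

Theorem 1, which is elementary, shows that closeness to a vector of small nuclear norm forces compressibility across every partition. Theorem 2, our main result, is the converse.

**Theorem 1.** *For all vectors $\psi,\phi$, all $A\subseteq[N]$ and all $R\in\mathbb N$,*
$$\tau_R(\psi;A)\le2\|\psi-\phi\|^2+2\|\phi\|_*^2/R.$$

*Proof.* The singular values of $\phi$ across $(A,A^c)$ sum to at most $\|\phi\|_*$. Each one after the $R$th is therefore at most $\|\phi\|_*/R$, so $\tau_R(\phi;A)\le\|\phi\|_*^2/R$. Now apply the triangle inequality. ∎

**Theorem 2.** *For every state $\psi$, every $R\in\mathbb N$ and every $\epsilon\in(0,1/2]$, there are product states $z_1,\dots,z_M$ and a vector $\phi=\sum_jc_jz_j$ such that*
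$$\|\psi-\phi\|^2\le C\,\delta_R(\psi)+\epsilon,\qquad \max\Big\{M,\sum\nolimits_j|c_j|\Big\}\le\exp\big(C\ln^2(R/\epsilon)\ln(1/\epsilon)\big).$$

*Proof sketch (proof in Appendix B.3).* We measure random sites and track the entropy of a random set of remaining sites, compressed to dimension $R+1$. This potential starts at no more than $\ln(R+1)$, and it drops in proportion to the average impurity of a site. We therefore reach a state with few excitations above a product state. Randomly grouping the sites into blocks isolates these excitations, and all blocks can be compressed simultaneously. Averaging over outcomes gives, for a random half of the sites, a subspace of vectors with small nuclear norm that nearly supports $\psi$. We project both halves onto their subspaces. ∎

Theorem 2 is not a statement about exact ranks. Every Schmidt rank of $\psi$ may be maximal, and the low-rank approximation may differ from one partition to another. Moreover, the bound on coefficients excludes approximations that rely on arbitrarily large cancellations. For fixed $\epsilon$ this bound is $R^{O(\log R)}$, and it cannot be made polynomial (Appendix A).

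### 4.2 Implications

**Corollary 1.** *Let $\epsilon\in(0,1/2]$. Suppose that across each partition, the state $\psi$ is within distance $\epsilon$ of a vector of Schmidt rank at most $R$. Then $\psi$ is within distance $O(\epsilon)$ of a superposition of $\exp(O(\ln^2(R/\epsilon)\ln(1/\epsilon)))$ product states.*

*Proof.* We have $\delta_R(\psi)\le\epsilon^2$. Apply Theorem 2 with $\epsilon^2$ in place of $\epsilon$. ∎

Corollary 1 covers all approximate matrix product states under permutations. A bound on entropy alone also suffices.

**Corollary 2.** *Let $k=k(\psi)$ and $\epsilon\in(0,1/2]$. There is a superposition $\phi$ of product states with $\|\psi-\phi\|^2\le\epsilon$, whose number of terms and sum of absolute coefficients are at most*
$$\exp\big(O\big((k/\epsilon+\ln(1/\epsilon))^2\ln(1/\epsilon)\big)\big).$$
*In particular, some product state $z$ satisfies $|\langle z,\psi\rangle|\ge e^{-O((1+k)^2)}$.*

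*Proof.* The $j$th largest eigenvalue of $\psi_A$ is at most $1/j$. Hence $S(\psi_A)\ge\tau_R(\psi;A)\ln(R+1)$, an estimate essentially used in [1]. Apply Theorem 2 with accuracy $\epsilon/2$ and $R=\lfloor e^{2Ck/\epsilon}\rfloor$. For the last claim take $\epsilon=1/4$, so that $1/2\le|\langle\phi,\psi\rangle|\le\|\phi\|_*\max_z|\langle z,\psi\rangle|$. ∎

Theorem 2 also has an interpretation in the setting of [1]. After the features are shuffled, the top partition of their tree is a uniformly random balanced partition. Thus, if a tree of width $R$ still fits the normalized data tensor after shuffling, so does a shallow sum of products, with complex weights and width quasi-polynomial in $R$.

## 5 Bipartite Entanglement Determines Multipartite Entanglement up to a Logarithmic Factor

Allowing logarithmic dependence on the size of the system makes the dependence on $k(\psi)$ linear.

**Theorem 3.** *Every state $\psi$ on $N$ sites of dimension at most $D$ satisfies*
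$$k(\psi)\le E_{\rm rel}(\psi)\le C\,k(\psi)\ln(ND)+1.$$

*Proof sketch (proof in Appendix B.4).* The lower bound is known [13]. For the upper bound, we measure at most a quarter of the sites, after which the remaining impurities have expected sum $O(k(\psi))$. The remaining single-site entropies then have expected sum $O(k(\psi)\ln(ND)+1)$. Averaging the product of single-site marginals over outcomes gives a suitable mixture for each half. ∎

Appendix A shows that for qubits the factor $\ln N$ is optimal.

## 6 Conclusion

### 6.1 Summary

A pure state is close to a short superposition of product states if and only if it is compressible across a random balanced partition. The bounds involve neither the number of sites nor their dimensions. For qubits, the entanglement of a random half determines the relative entropy of entanglement up to a factor of $\Theta(\log N)$ and an additive constant.

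### 6.2 Limitations and Future Work

**Dependence on rank.** At fixed small accuracy, the optimal bound on coefficients lies between $R^{\Omega(\log\log R)}$ and $R^{O(\log R)}$. We do not close this gap, and we have no superpolynomial lower bound on the number of terms alone.

**Local dimension.** We do not know whether $\ln(ND)$ in Theorem 3 can be replaced by $\ln N$ for arbitrary $D$.

**Computation.** The theorems establish existence, with constants that we have not optimized. Finding the decomposition efficiently from copies of the state remains open.

### 6.3 Outlook

De Finetti theorems justify product approximations through symmetry. Our results show that insensitivity of compression to the ordering of sites can play the same role. This may be useful for systems with no preferred geometry, such as molecular orbitals or tabular data.

## A Impossibility Results for Improving Theorems 2 and 3

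Both examples come from the antisymmetric state, whose multipartite entanglement is well known [14].

**Proposition 1.** *Let $n$ be even.*

*(a) There is a state $\psi$ with $\delta_R(\psi)=0$ for $R=2^n$, such that $\|\psi-\phi\|\le1/2$ implies $\|\phi\|_*\ge\sqrt{n!}/2$.*

*(b) There is a state $\psi$ on $N=n^4$ qubits with $k(\psi)\le(3n+1)\ln2$ and $E_{\rm rel}(\psi)\ge\ln n!$.*

*Proof.* (a) Take $\psi=(n!)^{-1/2}\sum_\pi\operatorname{sgn}(\pi)|\pi(1),\dots,\pi(n)\rangle$. By Laplace expansion, its Schmidt ranks are at most $2^n$. By Hadamard's determinant inequality, its overlap with any product state is at most $(n!)^{-1/2}$. Hence $1/2\le|\langle\psi,\phi\rangle|\le\|\phi\|_*/\sqrt{n!}$.

(b) Divide the qubits into groups $(i,j)\in[n]^2$, each of size $n^2$. Encode the value $j$ of site $i$ in the state above as follows. Group $(i,j)$ holds the uniform superposition of strings of Hamming weight one, and the groups $(i,j')$ with $j'\ne j$ hold zeros.

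This encoding is an isometry on each original site, so overlaps with product states remain at most $(n!)^{-1/2}$. For any mixture $\sigma$ of product states, Jensen's inequality gives
$$\mathrm D(\psi\psi^*\|\sigma)\ge-\ln\langle\psi,\sigma\psi\rangle\ge\ln n!.$$

Let $A$ be a random half, and let $\alpha_{ij}$ be the fraction of group $(i,j)$ lying in $A$. Then $\mathbb E(\alpha_{ij}-1/2)^2\le1/(4n^2)$. Across this partition, $\psi$ has the same Schmidt coefficients as the following state $\psi^\alpha$ with $n^2$ qubits on each side: an occupied group becomes $\sqrt{\alpha_{ij}}|10\rangle+\sqrt{1-\alpha_{ij}}|01\rangle$, and an empty group becomes $|00\rangle$.

When all fractions equal $1/2$, the state $\psi^{1/2}$ is proportional to the coefficient vector of $\det(x_{ij}+y_{ij})$. By Laplace expansion, its Schmidt rank is at most $\sum_t\binom nt^2\le4^n$. Since $(\sqrt\alpha+\sqrt{1-\alpha})/\sqrt2\ge1-2(\alpha-1/2)^2$,
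$$\mathbb E\langle\psi^\alpha,\psi^{1/2}\rangle=\mathbb E\,\frac1{n!}\sum_\pi\prod_i\frac{\sqrt{\alpha_{i\pi(i)}}+\sqrt{1-\alpha_{i\pi(i)}}}{\sqrt2}\ge1-\frac1{2n}.$$
Therefore $\mathbb E\,\tau_{4^n}(\psi;A)\le\mathbb E[1-\langle\psi^\alpha,\psi^{1/2}\rangle^2]\le1/n$. Splitting the spectrum into its $4^n$ largest eigenvalues and the rest gives
$$S(\psi_A)\le\ln2+n\ln4+\tau_{4^n}(\psi;A)\,n^2\ln2.$$
Taking expectations completes the proof. ∎

## B Deferred Proofs

### B.1 Useful Lemmas

We use strong subadditivity, joint convexity of relative entropy, and the following standard facts [15]. Here $\rho,\sigma$ are density matrices, $P$ is a projector, and $f,g$ are states in $H_A\otimes H_B$.

- Pinsker's inequality: $\mathrm D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.
- Gentle measurement: $\|\rho-P\rho P\|_1\le2\sqrt{\operatorname{tr}((1-P)\rho)}$.
- Uhlmann's theorem with the Fuchs–van de Graaf inequality: $\|\operatorname{tr}_B(fg^*)\|_1\ge1-\frac12\|f_B-g_B\|_1$.

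**Lemma 1.** *For every vector $\psi$, sets $X,Y\subseteq[N]$ and $\gamma>0$, with $R'=\lceil4R^3/\gamma^2\rceil$,*
$$\tau_{R'}(\psi;X\setminus Y)\le2\tau_R(\psi;X)+2\tau_R(\psi;Y)+\gamma\|\psi\|^2.$$

*Proof.* Let $P=\sum_ra_ra_r^*$ on $H_X$ and $P'=\sum_sb_sb_s^*$ on $H_Y$ be projectors of rank at most $R$ attaining $t_X=\tau_R(\psi;X)$ and $t_Y=\tau_R(\psi;Y)$. Set $\eta=(\gamma/(2R))^2$. Let $\Pi$ be the projector on $H_{X\setminus Y}$ onto the eigenvalues of $\operatorname{tr}_{X\cap Y}P$ that are at most $\eta$. Then $\operatorname{rank}(1-\Pi)\le R/\eta\le R'$.

Viewed as a matrix between $X\setminus Y$ and $X\cap Y$, each $\Pi a_r$ has operator norm at most $\sqrt\eta$. Viewed as a matrix between $X\cap Y$ and $Y\setminus X$, each $b_s$ has operator norm at most one. The $(r,s)$ block of $P\Pi P'$ is the contraction of $\overline{\Pi a_r}$ with $b_s$ over $X\cap Y$, tensored with an identity, so its norm is at most $\sqrt\eta$. Thus $P\Pi P'$ has operator norm at most $R\sqrt\eta=\gamma/2$.

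Put $x=\|\Pi\psi\|$. Since $\Pi$ commutes with $P'$,
$$x^2=\langle\Pi\psi,(1-P')\psi\rangle+\langle(1-P)\psi,P'\Pi\psi\rangle+\langle\psi,P\Pi P'\psi\rangle\le x(\sqrt{t_Y}+\sqrt{t_X})+\tfrac\gamma2\|\psi\|^2.$$
The first term on the right is at most $x^2/2+t_X+t_Y$. The claim follows because $\tau_{R'}(\psi;X\setminus Y)\le x^2$. ∎

The next lemma compresses all sites at once, with an error that does not accumulate over sites.

**Lemma 2.** *Let $\psi$ be a state on $L$ sites, and let $\theta=\mathbb E\,\tau_R(\psi;X)$ for a uniformly random $X\subseteq[L]$. For every $\gamma>0$ there are single-site projectors $Q_b$, of rank at most $32R^3L/\gamma$, such that*
$$\|\psi-(Q_1\otimes\dots\otimes Q_L)\psi\|^2\le8\theta+\gamma.$$

*Proof.* Let $Q_b$ project onto the eigenvalues of $\psi_{\{b\}}$ exceeding $\eta=\gamma/(32R^3L)$. The projectors $F_b=Q_1\cdots Q_{b-1}(1-Q_b)$ are mutually orthogonal and sum to $1-Q_1\cdots Q_L$.

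Each $F_b$ is a product of single-site operators, so it does not increase Schmidt rank. If $\psi'$ is a best rank-$R$ approximation of $\psi$ across $(X,X^c)$, then
$$\sum_b\tau_R(F_b\psi;X)\le\sum_b\|F_b(\psi-\psi')\|^2\le\tau_R(\psi;X).$$
Hence the numbers $\theta_b=\mathbb E\,\tau_R(F_b\psi;X)$ sum to at most $\theta$.

The marginal of $F_b\psi$ on site $b$ is at most $(1-Q_b)\psi_{\{b\}}(1-Q_b)$, so its eigenvalues are at most $\eta$. Apply Lemma 1 to $F_b\psi$ with parameter $1/2$, a uniformly random $Y\subseteq[L]\setminus\{b\}$, and $X=Y\cup\{b\}$. After averaging,
$$\|F_b\psi\|^2-16R^3\eta\le\tau_{16R^3}(F_b\psi;\{b\})\le4\theta_b+\tfrac12\|F_b\psi\|^2.$$
So $\|F_b\psi\|^2\le8\theta_b+32R^3\eta$. Sum over $b$. ∎

For a projector $P$, define the channel $\Lambda_P(\rho)=P\rho P\oplus\operatorname{tr}((1-P)\rho)$. The *six states* of an orthonormal pair $f,g$ are $f$, $g$, and $h^\omega=(f+\omega g)/\sqrt2$ for $\omega^4=1$. Their uniform mixture is $(ff^*+gg^*)/2$. The following is a quantitative form of the no-masking principle [12]. Throughout, $\kappa=1/400$.

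**Lemma 3.** *Let $f,g\in H_A\otimes H_B$ be orthonormal. Let $\rho,\rho'$ be density matrices and $P,P'$ projectors on $H_A,H_B$ respectively, with $\operatorname{tr}((1-P)\rho)\le\kappa$ and $\operatorname{tr}((1-P')\rho')\le\kappa$. Then one of the six states $h$ satisfies*
$$\|\Lambda_P(h_A-\rho)\|_1>\kappa\quad\text{or}\quad\|\Lambda_{P'}(h_B-\rho')\|_1>\kappa.$$

*Proof.* Suppose not. Each of the six states then has $\operatorname{tr}((1-P)h_A)\le2\kappa$. Gentle measurement gives
$$\|h_A-\rho\|_1\le2\sqrt{2\kappa}+\kappa+2\sqrt\kappa<1/4,$$
and likewise $\|h_B-\rho'\|_1<1/4$. By polarization, $\operatorname{tr}_B(fg^*)=\frac12\sum_\omega\omega(h^\omega_A-\rho)$, which has trace norm less than $1/2$. But $\|f_B-g_B\|_1<1/2$, so the third fact above makes this trace norm greater than $3/4$, a contradiction. ∎

### B.2 Measuring Random Sites Leaves Few Excitations

Assume that $4$ divides $N$. Given a state $\chi$ on sites $U$, a *step* picks $i\in U$ uniformly and replaces $\chi$ by a random state $\chi'$ on $U\setminus\{i\}$ with
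$$\mathbb E[\chi'\chi'^*\mid i]=\chi_{U\setminus\{i\}}.$$
Measuring site $i$ in an orthonormal basis is one example.

A *pair step* is another. Write $\chi_{U\setminus\{i\}}=\sum_s\lambda_sf_sf_s^*$ with orthonormal $f_s$, and draw $s,t$ independently from $\lambda$. If $s=t$, output $f_s$. Otherwise, output a uniformly random one of the six states of $f_s,f_t$. The second case has probability
$$v_i=1-\sum\nolimits_s\lambda_s^2\ge1-\max\nolimits_s\lambda_s.$$
The nonzero $\lambda_s$ are also the nonzero eigenvalues of $\chi_{\{i\}}$. We call $V(\chi)=\sum_{i\in U}v_i$ the *total impurity*.

A *process* starts from a state $\psi$ on $[N]$ and makes at most $N/4$ steps. The type of each step, and the decision to stop, may depend on the past.

**Lemma 4.** *Suppose a process ends with $\chi$ on $U$, and let $K$ be a uniformly random subset of $U$ of size $N/2$. Then $K$ is uniform among subsets of $[N]$ of that size, and $\mathbb E[\chi_K\mid K]=\psi_K$.*

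*Proof.* Fix a set $K_0$ of size $N/2$. If $K_0\subseteq U$, a step avoids $K_0$ with probability $\binom{|U|-1}{N/2}/\binom{|U|}{N/2}$, and in that case preserves $\chi_{K_0}$ in expectation. Thus $\mathbf 1[K_0\subseteq U]\,\chi_{K_0}/\binom{|U|}{N/2}$ is a martingale. Optional stopping gives $\mathbb E[\mathbf 1[K=K_0]\chi_{K_0}]=\psi_{K_0}/\binom N{N/2}$. Taking traces gives the law of $K$, and dividing gives the conditional expectation. ∎

Fix a projector $P_A$ on $H_A$ for each $A\subseteq[N]$, and write $\Lambda_A=\Lambda_{P_A}$. For $|U|\ge3N/4$, let $\mu_U$ be the law obtained by choosing a size uniformly from $\{0,\dots,3N/4\}$, and then a uniformly random subset of $U$ of that size. Define
$$q(\chi)=\mathbb E_{A\sim\mu_U}\|(1-P_A)\chi\|^2,\qquad\Phi(\chi)=\mathbb E_{A\sim\mu_U}S(\Lambda_A(\chi_A)).$$
Set $q_0=\kappa/48$ and $c_0=\kappa^2/144$.

**Lemma 5.** *Let $|U|>3N/4$. Every step satisfies $\mathbb E\,q(\chi')=q(\chi)$. If $q(\chi)\le q_0$, then a pair step satisfies*
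$$\mathbb E\,\Phi(\chi')\le\Phi(\chi)-c_0V(\chi)/N.$$

*Proof.* If $i$ is uniform in $U$ and $A\sim\mu_{U\setminus\{i\}}$, then $A\sim\mu_U$. Also, $\mathbb E[\chi'_A\mid i]=\chi_A$ whenever $i\notin A$. This proves the claim about $q$, and gives
$$\Phi(\chi)-\mathbb E\,\Phi(\chi')=\mathbb E_i\,\mathbb E_{A\sim\mu_{U\setminus\{i\}}}J(i,A),$$
where
$$J(i,A)=\mathbb E\big[\mathrm D(\Lambda_A(\chi'_A)\|\Lambda_A(\chi_A))\mid i\big]\ge0.$$

Fix $i$. Choose a size uniformly from $\{N/4,\dots,N/2\}$, let $A$ be a uniformly random subset of $U\setminus\{i\}$ of that size, and let $B=U\setminus(A\cup\{i\})$. Both sizes are at most $3N/4$, and each is uniform on $N/4+1$ values. So the laws of $A$ and of $B$ are each at most $3\mu_{U\setminus\{i\}}$ pointwise.

On subsets of $U\setminus\{i\}$ of size $j$, the ratio of $\mu_{U\setminus\{i\}}$ to $\mu_U$ is $|U|/(|U|-j)$. Both $|U|-|A|$ and $|U|-|B|$ exceed $N/4$, so this ratio is at most $4$. The two laws are therefore also at most $12\mu_U$.

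By Markov's inequality, with probability at least $1-24q_0/\kappa=1/2$, both $\|(1-P_A)\chi\|^2$ and $\|(1-P_B)\chi\|^2$ are at most $\kappa$. For such $A,B$, apply Lemma 3 with $\rho=\chi_A$ and $\rho'=\chi_B$ to every pair $f_s,f_t$ with $s\ne t$. By Pinsker's inequality,
$$J(i,A)+J(i,B)\ge v_i\cdot\tfrac16\cdot\tfrac{\kappa^2}2.$$
Averaging over $A,B$ gives $6\,\mathbb E_{A\sim\mu_{U\setminus\{i\}}}J(i,A)\ge v_i\kappa^2/24$. Average over $i$ and use $|U|\le N$. ∎

A random set is *exchangeable* if its law is invariant under permutations of $[N]$. Call $\psi$ *$(R,\delta)$-uniform* if $\mathbb E\,\tau_R(\psi;A)\le\delta$ for every exchangeable $A$.

Given single-site states $(e_i)_{i\in U}$, measure the commuting projectors $1-e_ie_i^*$ on $\chi$, and call a site *excited* if its outcome is one. Let $p_m(\chi,e)$ be the probability that more than $m$ sites are excited.

**Lemma 6.** *Let $\gamma\in(0,1/2]$ and $r=\lceil\log_2(1/\gamma)\rceil$. Suppose that $8r$ divides $N$ and that $\psi$ is $(R,\delta)$-uniform. There is a process whose final state $\chi$, together with states $(e_i)_{i\in U}$ determined by its history, satisfies*
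$$\mathbb E\,p_m(\chi,e)\le\delta/q_0+2\gamma\quad\text{for some integer}\quad m=O(\ln(1/\gamma)\ln(R/\gamma)).$$

*Proof.* Choose $P_A$ of rank at most $R$ attaining $\tau_R(\psi;A)$. Then $q(\psi)\le\delta$, and $0\le\Phi\le\ln(R+1)$ at all times. Set
$$n_0=\frac N{8r},\qquad \ell=\frac{32\ln(R+1)}{c_0},\qquad m=\big\lceil8r\max\{2\ell,\,8\ln(r/\gamma)\}\big\rceil.$$
Run at most $r$ rounds, each with two phases.

1. *Search.* Repeat the following. If $q(\chi)>q_0$, abort the process. Otherwise, if $V(\chi)\le r\ell$, move to the test. Otherwise, make a pair step. The round fails once $n_0$ pair steps have been made.
2. *Test.* For each remaining site, fix a top eigenvector $e_i$ of $\chi_{\{i\}}$ and an orthonormal basis containing it. Make $n_0$ steps by measuring in these bases. If at most $\ell$ outcomes differ from the corresponding $e_i$, accept and stop. Otherwise the round fails.

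There are at most $2rn_0=N/4$ steps. If the process does not accept, choose the final $e_i$ arbitrarily.

*Aborting.* By Lemma 5, $q$ is a nonnegative martingale. The maximal inequality bounds the probability of aborting by $\delta/q_0$.

*Failing.* Condition on the start of a round. Each pair step lowers $\Phi$ by at least $c_0r\ell/N$ in conditional expectation. The expected number of pair steps in the round is thus at most $N\ln(R+1)/(c_0r\ell)=n_0/4$, so the search fails with probability at most $1/4$.

In a test, the expected number of differing outcomes is at most $n_0r\ell/|U|\le\ell/6$, so the test fails with probability at most $1/6$. Hence all $r$ rounds fail with probability at most $2^{-r}\le\gamma$.

*Accepting with many excitations.* Condition on the start of a test. Measurements on distinct sites commute. We may therefore first measure all sites, obtaining an excited set $T$, and then independently choose the tested set $Z$ of size $n_0$. This shows that
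$$\mathbb E[\mathbf 1[\text{this test accepts}]\,p_m(\chi,e)]=\Pr\big[|T\cap Z|\le\ell,\ |T\setminus Z|>m\big].$$
Given $T$ with $|T|>m$, the variable $|T\cap Z|$ is hypergeometric with mean $\nu\ge m/(8r)\ge2\ell$. The Chernoff bound, which holds for sampling without replacement [16], bounds the displayed probability by $\max_\nu e^{-\nu/8}\le\gamma/r$. The $r$ tests contribute at most $\gamma$ in total.

Adding the three contributions proves the lemma. ∎

### B.3 Proof of Theorem 2

Let $\gamma\in(0,1/2]$, to be chosen at the end.

**Step 1: partitions of all sizes.** Order the sites randomly, and let $a\le\lfloor N/2\rfloor$. Let $X$ consist of the first $\lfloor N/2\rfloor$ sites, and $Y$ of the $\lfloor N/2\rfloor$ sites starting at position $a+1$. Both are uniformly random halves, and $X\setminus Y$ is a uniformly random set of size $a$. By Lemma 1, and by taking complements for larger sizes, $\psi$ is $(R_1,\delta)$-uniform with
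$$R_1=\lceil4R^3/\gamma^2\rceil,\qquad\delta=4\delta_R(\psi)+\gamma.$$

Adding one-dimensional sites preserves uniformity, because the restriction of an exchangeable set is exchangeable. It also preserves nuclear norms. We may thus assume the divisibility required by Lemma 6.

Apply that lemma with $R_1$ to obtain $m$, $\chi$ and $(e_i)$, and draw $K$ as in Lemma 4. Draw a unit eigenvector $x$ of $\chi_K$ from an eigenbasis, with probability equal to its eigenvalue. Then
$$\mathbb E[xx^*\mid K]=\psi_K.\tag{1}$$

**Step 2: approximating $x$.** Let $L=\lceil m^2/\gamma\rceil$, and assign each site of $K$ to one of $L$ blocks, independently and uniformly. Regard these blocks and $K^c$ as $L+1$ sites, with an empty block having dimension one. Over all the randomness, a uniformly random union of these sites is an exchangeable subset of $[N]$.

Apply Lemma 2 to $\psi$ with this grouping, and discard the projector on $K^c$. This gives $Q=Q_1\otimes\dots\otimes Q_L$, depending only on $K$ and the blocks, with
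$$\operatorname{rank}Q_b\le R_2:=32R_1^3(L+1)/\gamma,\qquad\mathbb E\|(1-Q)\psi\|^2\le8\delta+\gamma.$$
Given $K$, the blocks are independent of $x$. By (1), $\mathbb E\|(1-Q)x\|^2\le8\delta+\gamma$ as well.

Let $G_b^0$ and $G_b^1$ project onto zero excitations and exactly one excitation in block $b$, respectively. Define the projector
$$G=\sum_{I\subseteq[L],\,|I|\le m}\ \bigotimes_{b\in I}G_b^1\otimes\bigotimes_{b\notin I}G_b^0.$$
A fixed set of at most $m$ sites has two members in a common block with probability at most $m^2/L\le\gamma$. By Lemma 6, $\mathbb E\|(1-G)x\|^2\le\delta/q_0+3\gamma$.

Put $w=GQx$. Then $\|w\|\le1$, and $x-w=(1-G)x+G(1-Q)x$ is an orthogonal sum. Consequently,
$$\xi:=\mathbb E\|x-w\|^2\le(8+1/q_0)\delta+4\gamma.\tag{2}$$

**Step 3: the nuclear norm of $w$.** A unit vector with exactly one excitation in a block has the form $y=\sum_if_i\otimes\bigotimes_{j\ne i}e_j$, where $f_i\perp e_i$ and $\sum_i\|f_i\|^2=1$. With $\zeta$ uniform on the complex unit circle,
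$$y=\mathbb E_\zeta\Big[\bar\zeta\bigotimes\nolimits_i(e_i+\zeta f_i)\Big],\qquad\text{so}\qquad\|y\|_*\le\prod\nolimits_i(1+\|f_i\|^2)^{1/2}\le\exp(1/2)<2.$$

The vector $w$ lies in the orthogonal sum, over $|I|\le m$, of the spaces
$$\bigotimes_{b\in I}\operatorname{range}(G_b^1Q_b)\otimes\bigotimes_{b\notin I}\operatorname{range}(G_b^0).$$
Tensor products of orthonormal bases of the factors give an orthonormal basis of this sum. It has at most $(1+LR_2)^m$ vectors, each of nuclear norm at most $2^m$. By Cauchy–Schwarz,
$$\|w\|_*\le\Gamma:=2^m(1+LR_2)^{m/2}.\tag{3}$$

**Step 4: one subspace for each half.** Fix $K$, and define
$$\sigma=\mathbb E[ww^*\mid K],\qquad\xi_K=\mathbb E[\|x-w\|^2\mid K],\qquad\eta=\gamma/R_1.$$
Let $\Pi_K$ project onto the eigenvalues of $\sigma$ that are at least $\eta$. Since $\operatorname{tr}\sigma\le1$, its rank is at most $1/\eta$.

Let $u$ be a unit vector in its range, and let $\sigma^+$ be the pseudoinverse of $\sigma$. Then
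$$u=\mathbb E[(w^*\sigma^+u)\,w\mid K],\qquad\mathbb E[|w^*\sigma^+u|^2\mid K]=u^*\sigma^+u\le1/\eta.$$
Together with (3), this gives
$$\|u\|_*\le\Gamma/\sqrt\eta.\tag{4}$$

Let $P_K$ attain $\tau_{R_1}(\psi;K)$. The eigenvalues of $\sigma$ after the $R_1$th sum to at most $\operatorname{tr}((1-P_K)\sigma)$. By (1), this is at most $2\tau_{R_1}(\psi;K)+2\xi_K$. Among the first $R_1$ eigenvalues, those below $\eta$ sum to at most $\gamma$. Hence
$$\operatorname{tr}((1-\Pi_K)\sigma)\le\gamma+2\tau_{R_1}(\psi;K)+2\xi_K.$$
Using (1) again,
$$\|(1-\Pi_K)\psi\|^2=\mathbb E[\|(1-\Pi_K)x\|^2\mid K]\le2\gamma+4\tau_{R_1}(\psi;K)+6\xi_K.\tag{5}$$

**Step 5: combining the halves.** Step 4 defines $\Pi_K$ for every half $K$, and both $K$ and $K^c$ are uniformly distributed. By (2) and (5), there is a $K$ for which $\phi_0=(\Pi_K\otimes\Pi_{K^c})\psi$ satisfies
$$\|\psi-\phi_0\|^2\le\|(1-\Pi_K)\psi\|^2+\|(1-\Pi_{K^c})\psi\|^2\le2(2\gamma+4\delta+6\xi)=O(\delta_R(\psi)+\gamma).$$
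Here $\delta_R(\psi)$ refers to the original state, before padding.

The Schmidt decomposition of $\phi_0$ across $(K,K^c)$ has at most $1/\eta$ terms, so its coefficients sum to at most $\eta^{-1/2}$. Its Schmidt vectors obey (4). Therefore
$$\|\phi_0\|_*\le\Gamma':=\Gamma^2\eta^{-3/2}.$$
Each of $\ln L$, $\ln R_2$ and $\ln(1/\eta)$ is $O(\ln(R/\gamma))$. With the bound on $m$, this gives $\ln\Gamma'=O(\ln^2(R/\gamma)\ln(1/\gamma))$.

It remains to bound the number of terms, which we do by Maurey's sampling argument. Absorbing phases, write $\phi_0=\|\phi_0\|_*\,\mathbb E\,z$ for a random product state $z$. Draw $M=\lceil\Gamma'^2/\gamma\rceil$ independent copies, and put $\phi=\|\phi_0\|_*M^{-1}\sum_jz_j$. Then $\mathbb E\|\phi-\phi_0\|^2\le\Gamma'^2/M\le\gamma$.

Some outcome therefore has $\|\psi-\phi\|^2=O(\delta_R(\psi)+\gamma)$, with absolute coefficients summing to at most $\Gamma'$. Taking $\gamma$ to be a sufficiently small universal multiple of $\epsilon$ completes the proof. ∎

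### B.4 Proof of Theorem 3

A mixture of product states is separable across every partition. The bipartite relative entropy of entanglement of a pure state equals its entanglement entropy [13]. Hence $E_{\rm rel}(\psi)\ge S(\psi_A)$ for every $A$, which gives the lower bound.

For the upper bound, put $k=k(\psi)$, and let $s(a)$ be the average of $S(\psi_A)$ over sets of size $a$. Strong subadditivity makes $s$ concave, and purity gives $s(a)=s(N-a)$. Thus $\mathbb E\,S(\psi_A)\le k$ for every exchangeable $A$. This remains true after adding one-dimensional sites to reach $N'\le2N$ sites, with $N'$ divisible by $4$.

Take $P_A=1$ for all $A$. Then $q=0$ and $\Phi\ge0$ at all times, and $\Phi(\psi)\le k$. Make $N'/4$ pair steps, and let $\chi^{(t)}$ be the state after $t$ of them. By Lemma 5,
$$\sum_{t<N'/4}\mathbb E\,V(\chi^{(t)})\le N'k/c_0.$$
So there is a fixed $t$ for which $\chi=\chi^{(t)}$ satisfies $\mathbb E\,V(\chi)\le4k/c_0$. Stop at that time and draw $K$ as in Lemma 4.

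Let $1-p$ be the largest eigenvalue of $\chi_{\{i\}}$, so that $p\le v_i$. Using $-(1-p)\ln(1-p)\le p$ and $1+\ln y\le y$,
$$S(\chi_{\{i\}})\le p+p\ln(D/p)\le p\ln(DN')+1/N'.$$
It follows that
$$\mathbb E\sum_{i\in K}S(\chi_{\{i\}})\le\frac{4k}{c_0}\ln(DN')+\frac12.\tag{6}$$

The matrix $\sigma^K=\mathbb E[\bigotimes_{i\in K}\chi_{\{i\}}\mid K]$ is a mixture of product states. By Lemma 4 and joint convexity,
$$\mathrm D(\psi_K\|\sigma^K)\le\mathbb E\Big[\mathrm D\Big(\chi_K\Big\|\bigotimes_{i\in K}\chi_{\{i\}}\Big)\Bigm|K\Big]\le\mathbb E\Big[\sum_{i\in K}S(\chi_{\{i\}})\Bigm|K\Big].$$
For every half $K$,
$$E_{\rm rel}(\psi)\le\mathrm D(\psi\psi^*\|\sigma^K\otimes\sigma^{K^c})=2S(\psi_K)+\mathrm D(\psi_K\|\sigma^K)+\mathrm D(\psi_{K^c}\|\sigma^{K^c}).$$
Averaging over $K$ and applying (6) gives
$$E_{\rm rel}(\psi)\le2k+\frac{8k}{c_0}\ln(2ND)+1\le Ck\ln(ND)+1.\qquad∎$$
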